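# A Short Proof of the Regularization and Stability Theorem for $\mathbf P_0$ Box Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravindran and Gowda showed that, for a box variational inequality with a continuous $\mathbf P_0$-function, each integral regularization of the fixed point map has exactly one zero. This zero depends continuously on the parameter, and it approaches the solution set when that set is nonempty and bounded. They also related boundedness of the solution set to two notions of stability. Their proof uses degree theory, weak univalence, a coercivity estimate and the Banach–Mazur theorem. We prove the whole theorem from Brouwer's fixed point theorem and elementary calculus. The proof also shows that, for a continuous $\mathbf P_0$-function, linear stability implies boundedness on every box, whereas their 1997 report requires the box to be bounded below.

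## 1 Introduction

Let $K=K_1\times\cdots\times K_n$ be a product of nonempty closed intervals, possibly unbounded, and let $f:R^n\to R^n$ be continuous. The *box variational inequality* $\mathrm{BVI}(f,K)$ asks for a point $x\in K$ with

$$\langle f(x),y-x\rangle\ge 0\quad\text{for all } y\in K .$$

Its solution set is written $\mathrm{SOL}(f,K)$. The case $K=R^n_+$ is the nonlinear complementarity problem $\mathrm{NCP}(f)$.

For $g:R^n\to R^n$ and $x\ne y$, put

$$\sigma_g(x,y):=\max_{i:\,x_i\ne y_i}\frac{g_i(x)-g_i(y)}{x_i-y_i}.$$

Then $g$ is a $\mathbf P_0$-*function* if $\sigma_g\ge0$ for all pairs $x\neq y$, and a $\mathbf P$-*function* if $\sigma_g>0$ for all such pairs. Every $\mathbf P$-function is one-to-one.

Facchinei [2] and Facchinei and Kanzow [3] studied the stability and the Tikhonov regularization of $\mathrm{NCP}(f)$ for continuously differentiable $\mathbf P_0$-functions, using the Mountain Pass Theorem. Ravindran and Gowda [12, Theorem 2] extended their results to continuous $\mathbf P_0$-functions, to boxes, and to the regularizations $\widehat F_\varepsilon$ defined in (2) below. They proved the following.

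(a) For $\varepsilon>0$, the map $\widehat F_\varepsilon$ has a unique zero $x(\varepsilon)$, which is continuous in $\varepsilon$.

(b) If $\mathrm{SOL}(f,K)$ is nonempty and bounded, then $x(\varepsilon)$ approaches it as $\varepsilon\to0$.

(c) The solution set is nonempty and bounded exactly when the problem is directionally stable. This condition implies linear stability, and the converse holds if every $K_i$ is bounded below.

Their proof rests on the degree theory of weakly univalent functions developed by Gowda and Sznajder [7], on the Banach–Mazur theorem, and on case analyses for the $\mathbf P$-property and the coercivity of $\widehat F_\varepsilon$. To our knowledge, the later treatments in [8] and [4] also go through weak univalence and degree theory.

The proof given here needs none of these tools. It has three steps. A one-line identity gives $\sigma_{\widehat F_\varepsilon}\ge\min\{1,\varepsilon\}$. One application of Brouwer's theorem shows that a nonempty bounded zero set of a continuous $\mathbf P_0$-function persists under small perturbations. This persistence then lets us solve $\widehat F_\varepsilon(x)=0$ one variable at a time, so no coercivity estimate is required.

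The individual devices have precedents.

- The identity in Proposition 1 is a mean value formula for the projection, of the kind used by Gabriel and Moré [5] and by Chen and Xiang [1].
- Proposition 2 uses the classical Leray–Schauder homotopy to $x-a$, with its parameter replaced by a cutoff function as in Granas's topological transversality [9]. Its conclusion and Corollary 1 also follow from the degree arguments of [7, 12].
- Proposition 3 is known as a statement; compare [8, 10]. Induction on the dimension and passage to subfunctions are old methods for $\mathbf P$-functions [6, 11].
- The idea of testing stability against a strictly increasing perturbation that tends to zero along an unbounded sequence of solutions comes from [2, Theorem 4.4] and [12]. We choose this perturbation to be bounded, which removes the restriction on $K$ in (c).

## 2 Preliminary results

The norm is Euclidean, $\mathcal B$ is the open unit ball, $e=(1,\dots,1)$, and $\Pi_K$ is the projection onto $K$. We use Brouwer's theorem in its usual form: *every continuous map of a closed ball in $R^n$ into itself has a fixed point.*

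### 2.1 $\mathbf P$ and $\mathbf P_0$-properties

By the variational characterization of the projection, $\mathrm{SOL}(g,K)$ is the zero set of the fixed point map

$$\widehat g(x):=x-\Pi_K(x-g(x)).\tag{1}$$

Fix a Borel probability measure $\mu$ on $R$ with $\Delta:=\int_R|s|\,d\mu(s)<\infty$. For $\varepsilon\ge0$, define

$$\widehat F_\varepsilon(x):=\int_R\{x-\Pi_K(x-f(x)-\varepsilon x-\varepsilon s e)\}\,d\mu(s),\tag{2}$$

so that $\widehat F_0=\widehat f$. Since $\Pi_K$ is nonexpansive, the integral converges, and

$$\|\widehat g(x)-\widehat f(x)\|\le\|g(x)-f(x)\|,\tag{3}$$

$$\|\widehat F_\varepsilon(x)-\widehat F_{\varepsilon'}(x)\|\le|\varepsilon-\varepsilon'|\,(\|x\|+\sqrt n\,\Delta).\tag{4}$$

**Proposition 1** *Let $f,g:R^n\to R^n$ be continuous.*

*(a) If $g$ is a $\mathbf P_0$ ($\mathbf P$)-function, then $\widehat g$ is a continuous $\mathbf P_0$ ($\mathbf P$)-function.*

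*(b) If $f$ is a $\mathbf P_0$-function and $\varepsilon>0$, then $\widehat F_\varepsilon$ is continuous and $\sigma_{\widehat F_\varepsilon}\ge\min\{1,\varepsilon\}$.*

**Proof.** Consider any map of the form $G_i(x)=x_i-p_i(x_i-g_i(x))$, where each $p_i:R\to R$ is nondecreasing and $1$-Lipschitz. Such a map is continuous. For any $u,v$ we have $p_i(u)-p_i(v)=\theta(u-v)$ with some $\theta\in[0,1]$. Hence, whenever $x_i\ne y_i$,

$$\frac{G_i(x)-G_i(y)}{x_i-y_i}=(1-\theta)+\theta\,\frac{g_i(x)-g_i(y)}{x_i-y_i}\quad\text{for some }\theta\in[0,1].$$

Choosing the index that attains $\sigma_g(x,y)$ gives $\sigma_G\ge\min\{1,\sigma_g\}$.

For (a), take $p_i=\Pi_{K_i}$. For (b), take $p_i(u)=\int_R\Pi_{K_i}(u-\varepsilon s)\,d\mu(s)$, which is an average of nondecreasing $1$-Lipschitz functions, and take $g(x)=f(x)+\varepsilon x$. Then $G=\widehat F_\varepsilon$ and $\sigma_g=\sigma_f+\varepsilon\ge\varepsilon$. □

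### 2.2 A persistence property

**Proposition 2** *Let $G:R^n\to R^n$ be a continuous $\mathbf P_0$-function whose zero set $Z$ is nonempty and bounded. Let $r>0$ and $\Omega:=Z+r\mathcal B$. Then there is a $\delta>0$ such that every continuous $H:R^n\to R^n$ with $\|H-G\|\le\delta$ on $\Omega$ has a zero in $\Omega$.*

**Proof.** Fix $a\in Z$ and write $d(x)=\mathrm{dist}(x,Z)$. Choose a continuous $\lambda:R^n\to[0,1]$ that equals $1$ where $d\le r/2$ and $0$ where $d\ge r$. For any continuous $H$, set

$$\widetilde H(x):=\lambda(x)H(x)+(1-\lambda(x))(x-a).$$

The map $x\mapsto x-\widetilde H(x)$ is continuous and equals $a$ outside the bounded set $\Omega$. It therefore sends $R^n$ into some closed ball, and by Brouwer's theorem it has a fixed point $x^*$. Thus $\widetilde H(x^*)=0$. Also $x^*\in\Omega$, since otherwise $x^*=a\in\Omega$.

Next, $\widetilde G(x)\ne0$ for every $x\notin Z$. This is clear if $\lambda(x)=1$. If $\lambda(x)<1$, the $\mathbf P_0$-property for the pair $x,a$ gives an index $i$ with $x_i\ne a_i$ and $(x_i-a_i)G_i(x)\ge0$. Then

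$$(x_i-a_i)\widetilde G_i(x)\ge(1-\lambda(x))(x_i-a_i)^2>0 .$$

So there is a $\delta>0$ with $\|\widetilde G\|>\delta$ on the compact set $\{x: r/2\le d(x)\le r\}$.

Now suppose that $\|H-G\|\le\delta$ on $\Omega$. Then

$$\|\widetilde G(x^*)\|=\|\widetilde G(x^*)-\widetilde H(x^*)\|=\lambda(x^*)\|G(x^*)-H(x^*)\|\le\delta .$$

Since $d(x^*)<r$, this forces $d(x^*)<r/2$. Hence $\lambda(x^*)=1$ and $H(x^*)=0$. □

**Corollary 1** *Let $G$ and $Z$ be as in Proposition 2. Suppose that $H_k:R^n\to R^n$ are continuous and one-to-one, that $H_k\to G$ uniformly on bounded sets, and that $H_k(x^k)=0$. Then $\mathrm{dist}(x^k,Z)\to0$.*

**Proof.** Given $r>0$, Proposition 2 provides a zero of $H_k$ in $Z+r\mathcal B$ for all large $k$. As $H_k$ is one-to-one, that zero is $x^k$. □

### 2.3 An existence property

**Proposition 3** *If $G:R^n\to R^n$ is continuous and $\sigma_G\ge c$ for some constant $c>0$, then $G$ has exactly one zero.*

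**Proof.** Uniqueness holds because $G$ is a $\mathbf P$-function. We prove existence by induction on $n$. For $n=1$, the function $G(t)-ct$ is nondecreasing, so $G(t)\to\pm\infty$ as $t\to\pm\infty$, and the intermediate value theorem applies.

For $n>1$, write $x=(z,t)\in R^{n-1}\times R$ and put

$$G^t(z):=(G_1(z,t),\dots,G_{n-1}(z,t)).$$

Comparing points with the same last coordinate shows that $\sigma_{G^t}\ge c$. By induction, $G^t$ has a unique zero $z(t)$. If $t_k\to t$, then $G^{t_k}\to G^t$ uniformly on bounded sets, so $z(t_k)\to z(t)$ by Corollary 1. Thus $\varphi(t):=G_n(z(t),t)$ is continuous.

Let $t\ne t'$. The first $n-1$ components of $G$ vanish at both $(z(t),t)$ and $(z(t'),t')$. For this pair of points, the inequality $\sigma_G\ge c$ must therefore come from the index $n$:

$$\frac{\varphi(t)-\varphi(t')}{t-t'}\ge c .$$

By the case $n=1$, the function $\varphi$ has a zero $t$, and then $G(z(t),t)=0$. □

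## 3 The Main Result

Write $S:=\mathrm{SOL}(f,K)$. The two stability notions are those of [12]; the first goes back to [2].

**Definition 1** *$\mathrm{BVI}(f,K)$ is linearly stable if to each $r>0$ there corresponds a $\delta^*>0$ such that $\mathrm{BVI}(g,K)$ has a solution in $S+r\mathcal B$ whenever $g$ is continuous and $\|g(x)-f(x)\|\le\delta^*(1+\|x\|)$ on $S+r\mathcal B$.*

**Definition 2** *$\mathrm{BVI}(f,K)$ is directionally stable if to each $r>0$ and each continuous $h:R^n\to R^n$ there corresponds a $\overline\delta>0$ such that $\mathrm{BVI}(f+\tau h,K)$ has a solution in $S+r\mathcal B$ whenever $0\le\tau\le\overline\delta$.*

**Theorem 1** *Let $f:R^n\to R^n$ be a continuous $\mathbf P_0$-function, $K$ a nonempty closed box, and $\mu$ a Borel probability measure on $R$ with finite first moment. Define $\widehat F_\varepsilon$ by (2).*

*(a) For every $\varepsilon>0$, the map $\widehat F_\varepsilon$ has exactly one zero $x(\varepsilon)$, and $x(\cdot)$ is continuous on $(0,\infty)$.*

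*(b) If $S$ is nonempty and bounded, then $\mathrm{dist}(x(\varepsilon),S)\to0$ as $\varepsilon\to0$.*

*(c) The following are equivalent:*

- *(i) $\mathrm{BVI}(f,K)$ is directionally stable;*
- *(ii) $S$ is nonempty and bounded;*
- *(iii) $\mathrm{BVI}(f,K)$ is linearly stable.*

**Proof.** (a) and (b). Propositions 1(b) and 3 give the existence and uniqueness of $x(\varepsilon)$. Let $\varepsilon_k>0$ and $\varepsilon_k\to\varepsilon\ge0$. The maps $\widehat F_{\varepsilon_k}$ are continuous and one-to-one. By (4), they converge uniformly on bounded sets to $\widehat F_\varepsilon$, which is a continuous $\mathbf P_0$-function by Proposition 1. Apply Corollary 1 with $G=\widehat F_\varepsilon$. For $\varepsilon>0$, the zero set is $\{x(\varepsilon)\}$, and we get $x(\varepsilon_k)\to x(\varepsilon)$. For $\varepsilon=0$, the zero set is $S$, and we get (b).

(c) *(ii) implies (i) and (iii).* Given $r>0$, let $\Omega=S+r\mathcal B$, and take $\delta$ from Proposition 2 with $G=\widehat f$. By (3), $\mathrm{BVI}(g,K)$ has a solution in $\Omega$ for every continuous $g$ with $\|g-f\|\le\delta$ on $\Omega$. Since $\Omega$ is bounded, we may take

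$$\delta^*=\frac{\delta}{1+\sup_\Omega\|x\|},\qquad \overline\delta=\frac{\delta}{1+\sup_\Omega\|h(x)\|}.$$

*Each of (i) and (iii) implies (ii).* Under either assumption $S+r\mathcal B$ contains a point, so $S\ne\emptyset$. Suppose that $x^k\in S$ and $\|x^k\|\to\infty$. Passing to a subsequence, we may assume that $\arctan x_i^k$ converges to some $w_i$ for each $i$. Define

$$\eta_i(x):=\arctan x_i-w_i .$$

The map $\eta$ is continuous and bounded, and $\eta(x^k)\to0$. Either (i) or (iii) therefore gives a $\tau>0$ for which $\mathrm{BVI}(g,K)$, with $g:=f+\tau\eta$, has a solution $y$.

Since $\arctan$ is strictly increasing, $g$ is a $\mathbf P$-function. By Proposition 1(a), so is $\widehat g$, and its zero set is thus $\{y\}$. From $\widehat f(x^k)=0$ and (3),

$$\|\widehat g(x^k)\|\le\tau\|\eta(x^k)\|\to0 .$$

The maps $H_k:=\widehat g-\widehat g(x^k)$ are continuous and one-to-one, converge uniformly to $\widehat g$, and satisfy $H_k(x^k)=0$. Corollary 1 gives $x^k\to y$, contradicting $\|x^k\|\to\infty$. □

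When $K=R^n_+$ and $\mu$ is the unit mass at $0$, the zeros of $\widehat F_\varepsilon$ are the solutions of the complementarity problem for $f(x)+\varepsilon x$. Theorem 1 then yields the NCP statement in [12, Corollary 6].

**Remark 1** The one nonelementary tool in the proof is unavoidable, in the sense that Theorem 1 implies it. Take $f(x)=x$ and $K=R^n$, and let $\delta^*$ be given by (iii) for $r=1$. For a continuous self-map $T$ of the closed unit ball $D$, put

$$g(x)=x-\delta^*T(\Pi_D(x/\delta^*)).$$

Then $\|g-f\|\le\delta^*$, so $g$ has a zero $x$. The point $x/\delta^*$ lies in $D$ and is fixed by $T$.

**Concluding remarks** A single perturbation statement, Proposition 2, accounts for existence, continuity, convergence and both directions of the stability criterion. Its proof is short because a $\mathbf P_0$-function never points directly toward one of its own zeros. General weakly univalent functions lack this property, and the separate theorem about them in [12, Theorem 1] is neither used nor reproved here. Our comparisons with [12] refer to the report of October 1997, and we make no claim of priority for removing its restriction on $K$.

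## References

[1] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems," *Mathematical Programming*, 106 (2006) 513–525.

[2] F. Facchinei, "Structural and stability properties of $P_0$ nonlinear complementarity problems," *Mathematics of Operations Research*, 23 (1998) 735–745. Theorem numbering as cited in [12].

[3] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, 37 (1999) 1150–1161.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] S.A. Gabriel and J.J. Moré, "Smoothing of mixed complementarity problems," in *Complementarity and Variational Problems: State of the Art*, SIAM, Philadelphia, 1997, 105–116.

[6] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings," *Mathematische Annalen*, 159 (1965) 81–93.

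[7] M.S. Gowda and R. Sznajder, "Weak univalence and connectedness of inverse images of continuous functions," *Mathematics of Operations Research*, 24 (1999) 255–261.

[8] M.S. Gowda and M.A. Tawhid, "Existence and limiting behavior of trajectories associated with $P_0$-equations," *Computational Optimization and Applications*, 12 (1999) 229–251.

[9] A. Granas and J. Dugundji, *Fixed Point Theory*, Springer, New York, 2003.

[10] N. Megiddo and M. Kojima, "On the existence and uniqueness of solutions in nonlinear complementarity theory," *Mathematical Programming*, 12 (1977) 110–130.

[11] J.J. Moré and W.C. Rheinboldt, "On P- and S-functions and related classes of $n$-dimensional nonlinear mappings," *Linear Algebra and its Applications*, 6 (1973) 45–68.

[12] G. Ravindran and M.S. Gowda, "Regularization of $\mathbf P_0$-functions in box variational inequality problems," report, August 1997, revised October 9, 1997. Journal version: *SIAM Journal on Optimization*, 11 (2000/01) 748–760.
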